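# Linear conditional quantiles with truncated data and no overlap: identification up to one constant and exact rates of estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response is left-truncated by an independent variable of unknown law, possibly a constant. An unknown fraction of the population may then be invisible at every covariate value. We assume that the conditional quantiles are linear in finitely many analytic functions of continuous covariates. Unless the coefficients are exponential polynomials in $-\log(1-p)$, the conditional survival function above the lowest truncation point is identified up to one constant, which only relabels the quantile surfaces.

We estimate these surfaces on a compact window, under boundedness conditions. At an analytic nonexceptional model the rate is $n^{-1/(2m)}$, where $m$ is a rational order of contact. This rate is locally optimal when overlap fails throughout the window. For affine regressors it is $n^{-1/4}$ at location–scale models and $n^{-1/2}$ at the others, while the minimax rate over smooth models separated from the exceptional ones is $n^{-1/6}$ in every dimension. A confidence set, valid for each sample size, adapts to these rates.

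*AMS subject classifications:* 62G05, 62G20, 62N02

*Keywords:* Identifiability; Minimax rate; Overlap; Quantile regression; Truncated data

## 1. Introduction

This paper studies the conditional quantiles of a left-truncated response when part of the population can never be sampled.

Let $Y$ be a real response with distribution function (df) $F$, and let $X\in\mathbb R^d$ be a covariate with density $v$. A truncation variable $T$, with df $G$, is independent of $(X,Y)$. The triple $(X,Y,T)$ is recorded only if $Y\ge T$. Write $F(y|x)$ for the conditional df, $S(y|x)=1-F(y|x)$, and $\xi_p(x)=\inf\{y:F(y|x)\ge p\}$. The left endpoints of $F$ and $G$ are $a_F$ and $a_G$.

Lemdani et al. [13] obtained rates and asymptotic normality for a kernel estimator of $\xi_p(x)$ under the overlap condition $a_G<a_F$. Conditions of this kind go back to Woodroofe [21], and one is needed if no model is assumed. They fail whenever sampling starts at a threshold inside the support of $Y$, as it does in the first simulation design of [13]. We ask what can be learned without overlap in the model of Koenker and Bassett [12],
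$$
\xi_p(x)=\phi(x)^\top\beta(p),\qquad 0<p<1. \tag{1}
$$

Under censoring, (1) at a single level suffices for estimation (Powell [17]). Under truncation, the regression quantiles of Zhou [22] and of Frumento and Bottai [8] start from an estimate of the selection probabilities, which calls for overlap or for a further model. Results that allow a fixed threshold rest on other restrictions. These include errors independent of the covariates [2,3,14], symmetry or related moment conditions [15,18], and a special regressor [11].

The closest work is that of Chen et al. [4], who identify a nonparametric location–scale model. There the covariates cannot alter the shape of the conditional law, whereas in (1) they can. Neither model contains the other. We know of no published identification theorem or optimal rate for (1) without overlap.

We first show that, outside an explicit exceptional class, (1) reduces the unidentified part of the problem from a function of $x$ to a single number. The visible quantile surfaces and the population law of $X$ are identified. The remaining number is needed only to attach a level $p$ to each surface.

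We then determine how accurately the surfaces can be estimated on a compact window. One estimator, with no bandwidth, attains all of the following rates, and each has a matching lower bound when overlap fails.

| Regressors | Model | Rate |
|---|---|---|
| analytic | $\beta$ not confined to a hyperplane | $n^{-1/2}$ |
| affine | not location–scale | $n^{-1/2}$ |
| affine | location–scale | $n^{-1/4}$ |
| polynomials of degree $\le s$ | location | $n^{-1/(2s+2)}$ |
| affine | worst case over a smooth class separated from the exceptions | $n^{-1/6}$ |

The first four lines concern a fixed analytic nonexceptional model. Such slow rates are familiar from parametric models with singular information [19]. Heinrich and Kahn [10] found a similar gap between pointwise and minimax rates for finite mixtures.

Section 2 describes what truncated data reveal, and Section 3 defines the estimator. The assumptions and results are in Section 4, examples are in Section 5, and proofs are in Section 6.

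## 2. Background for truncation without overlap

Assume $\alpha=\mathbb P(Y\ge T)>0$. The recorded triples $(X_i,Y_i,T_i)$, $1\le i\le n$, are independent with law $\mathbf P=\mathbb P(\cdot\,|\,Y\ge T)$. The corresponding expectation is $\mathbf E$, taken in the outer sense where necessary.

Suppose $S(a_G|x)>0$ for all $x$. The recorded $T$ then has left endpoint $a_G$. For $t>a_G$, the $\mathbf P$-law of $(X,Y)$ given $T\le t<Y$ is the population law given $Y>t$. Letting $t\downarrow a_G$ shows that $\mathbf P$ determines
$$
\frac{S(y|x)}{S(a_G|x)}\quad(y>a_G),\qquad\text{and}\qquad v(x)S(a_G|x)\ \text{ up to a constant factor.} \tag{2}
$$

Conversely, multiply the conditional law on $[a_G,\infty)$ by a factor $\kappa(x)$ that keeps its mass at most one. Put the remaining mass below $a_G$, and replace $v$ by a multiple of $v/\kappa$. This leaves $\mathbf P$ unchanged and moves $\xi_p(x)$ separately at each $x$. Hence, when mass is hidden at every $x$, linearity of one quantile does not identify it. We shall use linearity across levels.

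Throughout, $\phi=(\phi_1,\dots,\phi_k)^\top$, $k\ge2$, consists of linearly independent real-analytic functions on a connected open set $\mathcal O$. They are then independent on every ball. Their span is $\mathcal V$. The *affine case* is $\phi(x)=(1,x^\top)^\top$.

An *exponential polynomial* is a finite linear combination of terms $u^je^{\lambda u}$, $\lambda\in\mathbb C$. Equivalently, it solves a nontrivial homogeneous linear differential equation with constant coefficients. For vector functions the term applies to each coordinate.

## 3. The quantile curve and its estimator

Fix a window $W=\mathcal X\times[c,c']$, where $\mathcal X\subset\mathcal O$ is compact and convex and $G(c)>0$. Fix a compact convex set $K=\Omega\times[c_1,c_2]$ in the interior of $W$. Choose a reference point in the interior of $K$, and translate $x$ so that this point is $(0,y_0)$. Put $p_0=F(y_0|0)$.

We index the quantiles by $u=\log\{(1-p_0)/(1-p)\}$ and write $b(u)=\beta(p)$. Thus $b(0)=\beta(p_0)$ describes the quantile surface through the reference point.

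For a fixed $L$, let $\mathcal C$ be the set of $L$-Lipschitz curves $\gamma:\mathbb R\to\mathbb R^k$ such that
$$
\phi(0)^\top\gamma(0)=y_0,\qquad |\gamma(0)|\le L,\qquad \phi(x)^\top\gamma'(u)\ge 1/L\quad(x\in\mathcal X,\ \text{a.e. }u).
$$
This set is compact for locally uniform convergence. Let $\Lambda_\gamma(x,y)$ be the solution $u$ of $\phi(x)^\top\gamma(u)=y$. On $W$, these functions are bounded and Lipschitz uniformly in $\gamma$, and they depend continuously on $\gamma$.

For a closed ball $B\subset\mathcal X$ and $w\in\mathbb R^k$, put
$$
H_n(B,w)=\frac1n\sum_{i=1}^n\mathbf 1\{T_i\le c,\ X_i\in B,\ Y_i>\phi(X_i)^\top w\}.
$$
Call $(B,u,u')$ *admissible* for $\gamma$ if $\phi^\top\gamma(u)$ and $\phi^\top\gamma(u')$ take their values in $[c,c']$ on $B$. For the true curve, the expected count above level $u$ decays like $e^{-u}$ in every ball, whatever the hidden mass. This suggests the criterion
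$$
D_n(\gamma)=\sup\big|H_n(B,\gamma(u))-e^{u'-u}H_n(B,\gamma(u'))\big|, \tag{3}
$$
where the supremum is over admissible triples with $u'\le u$. The estimator is any $b_n\in\mathcal C$ with $D_n(b_n)\le\inf_{\mathcal C}D_n+1/n$. The construction combines the cumulative hazard scale of Peng and Huang [16] with a Kolmogorov-type distance in the spirit of Andrews [1].

We measure errors by
$$
\rho(\gamma)=\sup\{|\gamma(u)-b(u)|:u\in\Lambda_b(K)\}.
$$

**Remark 1.** The estimator uses neither $p_0$ nor $G$. The curve $b$ gives, for a subject at $(x,y)$, the response $\phi(x')^\top b(\Lambda_b(x,y))$ of the same rank at another covariate value $x'$. If $p_0$ is known, set
$$
\xi_{p,n}(x)=\phi(x)^\top b_n\Big(\log\frac{1-p_0}{1-p}\Big).
$$
Under (1), its error is at most $|\phi(x)|\rho(b_n)$ for every level whose surface meets $K$. This holds even at points $x$ where $\xi_p(x)$ lies below the truncation threshold. We do not study the numerical minimization of (3).

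## 4. Assumptions and main results

Identification rests on the following rigidity property.

**Proposition 1.** *Let $\mathcal U\subset\mathcal O\times\mathbb R$ be open, with every section $\mathcal U_x$ a nonempty interval. Let $a$, $b$, $\gamma$ be continuous functions such that*
$$
\phi(x)^\top b(u)=\phi(x)^\top\gamma(u-a(x)),\qquad (x,u)\in\mathcal U, \tag{4}
$$
*the left side being strictly increasing in $u\in\mathcal U_x$. If $a$ is not constant, then $b$ is an exponential polynomial on the interval $\bigcup_x\mathcal U_x$. In the affine case, $b'''=\theta b'$ on that interval for some $\theta\in\mathbb R$.*

**Theorem 1.** *Consider two models $(v,F(\cdot|\cdot),G)$ and $(\tilde v,\tilde F(\cdot|\cdot),\tilde G)$ with the same observed law. In each, assume that:*

- *$X$ takes its values in $\mathcal O$ and has a positive density there;*
- *(1) holds, with $\xi_p(x)$ continuous and strictly increasing in $p$;*
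- *$S(a_G|x)>0$ for every $x\in\mathcal O$.*

*Put $p_*=\inf_xF(a_G|x)$. Suppose that $u\mapsto\beta(1-e^{-u})$ is not an exponential polynomial on $u>-\log(1-p_*)$. In the affine case, suppose only that it solves no equation $b'''=\theta b'$ there. Then $\tilde v=v$ a.e., and for some constant $\kappa>0$,*
$$
\tilde S(y|x)=\kappa S(y|x)\qquad(x\in\mathcal O,\ y>a_G).
$$

**Remark 2.**

1. The constant cannot be removed in general. If $p_*>0$, every $\kappa\in(0,1/(1-p_*))$ occurs. Take $\tilde\beta=\beta\circ\pi$, where $\pi$ is an increasing homeomorphism of $(0,1)$ with $1-\pi(p)=(1-p)/\kappa$ for $p\ge1-\kappa(1-p_*)$. Knowing one positive value of $S(y|x)$ with $y>a_G$ fixes $\kappa$.
2. The condition on $\beta$ holds if one conditional law has a positive analytic density on $\mathbb R$, for instance a normal, logistic or Student law. Then $\xi_{1-e^{-u}}(x)$ is analytic on $(0,\infty)$ and unbounded as $u\downarrow0$, so it agrees with no entire function on an interval.
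3. In the affine case with $d=1$, the vertical lines and the two families of quantile lines in (4) form a hexagonal web. For smooth curves, this case of Proposition 1 is essentially an instance of the theorem of Graf and Sauer [9] on webs of straight lines. Our proof is direct, and it gives the quantitative form needed for Theorem 3.

For estimation, linearity is required only in the window. Write
$$
Q(x,u)=\phi(x)^\top b(u),\quad q(u)=Q(0,u),\quad U=\Lambda_b(W),\quad I=\Lambda_b(\{0\}\times[c_1,c_2]).
$$
The results below draw on the following assumptions.

**A1** $\alpha^{-1}G(c)(1-p_0)v(x)\ge1/L$ for $x\in\mathcal X$.

**A2** For some $b\in\mathcal C$, $S(y|x)=(1-p_0)\exp\{-\Lambda_b(x,y)\}$ on $W$.

**A3** The curve $b$ is analytic near $U$, and $q$ is not an exponential polynomial on $U$.

**A4** The regressors are affine, and $b$ is $C^4$ with $|b^{(j)}|\le L$ for $j=2,3,4$. Moreover $\max_I(q'''/q')-\min_I(q'''/q')\ge1/L$.

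The last assumption says that overlap fails throughout $\mathcal X$. It serves only for lower bounds.

**A5** $\inf_{x\in\mathcal X}\mathbb P(Y<a_G|X=x)>0$.

**Remark 3.** The values of $b$ outside $U$ are merely an extension, so no tail condition is imposed. No smoothness of $v$ or $G$ is assumed. If $b$ is not an exponential polynomial, then neither is $Q(x,\cdot)$ for $x$ outside a nowhere dense set. The condition on $q$ in A3 is therefore a matter of choosing the origin.

The rate depends on how nearly linear the model can remain after a nonconstant shift of the levels. With norms and distances taken uniformly on $\mathcal X$, define
$$
\Delta(\varepsilon)=\inf\Big\{\sup_{u\in U}\operatorname{dist}\big(Q(\cdot,u+a(\cdot)),\mathcal V\big):\ a\in C(\mathcal X),\ a(0)=0,\ \|a\|=\varepsilon\Big\}.
$$
The model is *location–scale* if $b'$ has a fixed direction on $U$. Equivalently, $Q=\mu+\sigma q$ there, with $\mu,\sigma\in\mathcal V$ and $\sigma>0$.

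**Proposition 2.** *Under A2 and A3, there is a rational $m\ge1$ such that $\Delta(\varepsilon)\asymp\varepsilon^m$ as $\varepsilon\downarrow0$.*

*(a) If $b(U)$ lies in no affine hyperplane, then $m=1$. In the affine case, $m=1$ whenever the model is not location–scale.*

*(b) For a location–scale model, $m$ is the least integer $j\ge1$ such that no nonconstant function $h$ satisfies $\sigma h,\dots,\sigma h^j\in\mathcal V$. In particular, $m=2$ in the affine case. If $\sigma$ is constant and $\mathcal V$ consists of all polynomials of degree at most $s$, then $m=s+1$.*

**Theorem 2.** *Assume A1–A3.*

*(i) $\mathbf E\rho(b_n)=O(n^{-1/(2m)})$.*

*(ii) Assume also A5, and let $\eta>0$. There is $c_\eta>0$ with the following property. For all large $n$, some second model satisfies A1–A3 with $2L$ in place of $L$, has the same $G$ and $p_0$, and has a curve $\tilde b$ and an observed law $\tilde{\mathbf P}$ with*
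$$
|\tilde b(0)-b(0)|=c_\eta n^{-1/(2m)},\qquad d_{\rm TV}(\mathbf P^{\otimes n},\tilde{\mathbf P}^{\otimes n})\le\eta.
$$

Thus no estimator improves on this rate both at the given model and at its neighbours. The constant in (i) depends on $b$. The uniform rate in the affine case is slower than both of the pointwise rates.

**Theorem 3.** *Let $\mathcal P$ be the class of models satisfying A1, A2 and A4. For every $d\ge1$ and every sufficiently large $L$, there is $C$ such that, for all $n$,*
$$
C^{-1}n^{-1/6}\le\inf_{\hat b}\sup_{\mathcal P}\mathbf E|\hat b(0)-b(0)|\le\sup_{\mathcal P}\mathbf E\rho(b_n)\le Cn^{-1/6},
$$
*where the infimum is over all estimators. The lower bound holds already for a subclass in which $T\equiv c$, the value $p_0$ is known, and (1) holds for all $p$.*

We turn to confidence sets. Condition on the $X_i$ and on the indicators of $T_i\le c<Y_i$. If $b=\gamma$, the selected responses with $X_i\in\mathcal X$ are independent, with survival functions
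$$
\exp\{\Lambda_\gamma(X_i,c)-\Lambda_\gamma(X_i,y)\},\qquad c\le y\le c'.
$$
The conditional law of $D_n(\gamma)$ is then completely known. Let $\tau_n(\gamma)$ be its $(1-\zeta)$-quantile. Inverting this conditional test, as Chernozhukov et al. [5] do for complete data, gives
$$
\mathcal C_n=\{\gamma\in\mathcal C:D_n(\gamma)\le\tau_n(\gamma)\}.
$$

**Corollary 1.** *Fix $\zeta\in(0,1)$. Under A2, $\mathbf P(b\in\mathcal C_n)\ge1-\zeta$ for every $n$. Under their respective assumptions, the upper bounds of Theorems 2 and 3 hold with $\sup_{\gamma\in\mathcal C_n}\rho(\gamma)$ in place of $\rho(b_n)$, where $\sup\emptyset=0$.*

*Conversely, take any confidence set for $b(0)$ of level $1-\zeta$ over the models satisfying A1–A3 with constant $2L$. At a model as in Theorem 2(ii), and for large $n$, its diameter is at least $c_\eta n^{-1/(2m)}$ with probability at least $1-2\zeta-\eta$.*

## 5. Examples

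### 5.1. Unidimensional case

Take affine regressors. The first design of [13] is $Y=X+\sigma Z$, with $X$ and $Z$ independent standard normal variables and $T+2$ standard exponential. Here $a_F=-\infty$ and $a_G=-2$, so overlap fails, but Theorem 1 applies.

In this design the constant is determined as well. Since $\sup_xS(-2|x)=1$, we have $\kappa\le1$. If $\kappa<1$, some quantile line of the second model stays below $-2$ on $\mathbb R$. It is then horizontal and crosses the visible quantile lines of slope one, which is impossible.

Now let $X$ be uniform on $[-1,1]$, and let $\Phi$ be the standard normal df. The location model $\xi_p(x)=\sigma\Phi^{-1}(p)+x$ satisfies A5 and has $m=2$, so its rate is $n^{-1/4}$. The model $\xi_p(x)=\Phi^{-1}(p)+px$, in which the covariate changes the shape of the law, has rate $n^{-1/2}$.

Exceptions to identification do occur. Let $E$ be standard exponential and independent of $X\in(-1,1)$, and let $T\equiv2$. The models $Y=\vartheta X+E$, $|\vartheta|\le1$, all have hazard $1$ above the threshold. Likewise, the two models
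$$
Y=(1+E)^2+X(1+E),\qquad Y=(1+E)^2-X(1+E)
$$
both have hazard $(x^2+4y)^{-1/2}$ there. With covariate densities matched as in Section 2, their observed laws coincide, although their covariate effects have opposite signs.

### 5.2. Bidimensional case

Let $X$ be uniform on a square, let $T$ be constant, and let $Y=0.25+X_1^2+X_2^2+\sigma Z$ with $Z$ standard normal and independent of $X$. This is the quadratic surface of [13] with normal errors. If all polynomials of degree at most two are used as regressors, then $m=3$. The optimal rate is $n^{-1/6}$ at this single model.

## 6. Auxiliary results and proofs

We begin with an identity that is used for both identification and stability.

**Lemma 1.** *Let $q$, $g$ and $a$ be $C^3$ functions of one variable. Suppose $a(0)=0$, and put $A_j=a^{(j)}(0)$, with $A_1\ne0$. Let $E_j(u)$ be the $j$th derivative at $s=0$ of $q(u+a(s))+s\,g(u+a(s))$. Then*
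$$
E_2=A_2q'+A_1^2q''+2A_1g', \tag{5}
$$
*and, with $\theta=(2A_1A_3-3A_2^2)/A_1^4$,*
$$
A_1^3(q'''-\theta q')=-2E_3+3A_1E_2'+3(A_2/A_1)E_2. \tag{6}
$$

**Proof.** The chain rule gives (5) and
$$
E_3=A_3q'+3A_1A_2q''+A_1^3q'''+3A_2g'+3A_1^2g''.
$$
On the right of (6), the terms in $g'$, $g''$ and $q''$ cancel. The remaining terms form the left side. ∎

**Proof of Proposition 1.** *Step 1: $a$ is constant on no ball.* Suppose the interior $\mathcal E$ of $\{a=s\}$ is nonempty. Take $x_0\in\mathcal O$ in its closure and $u\in\mathcal U_{x_0}$. Applying (4) at the points of $\mathcal E$ near $x_0$ gives $b(u)=\gamma(u-s)$. Hence, for all $x$ near $x_0$,
$$
\phi(x)^\top b(u+a(x)-s)=\phi(x)^\top\gamma(u-s)=\phi(x)^\top b(u).
$$
Strict monotonicity gives $a(x)=s$. So $\mathcal E$ is both open and closed in $\mathcal O$, and $a$ is constant, contrary to assumption.

*Step 2: smoothing.* Work in a small neighbourhood $B\times J$ of any point of $\mathcal U$. Equation (4) is preserved near this set when $b$ and $\gamma$ are convolved with the same smooth probability density of small support. Denote the smoothed $b$ by $\bar b$. Then $\phi^\top\bar b'>0$, and for $x_1\in B$ and $u\in J$,
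$$
x\mapsto\phi(x)^\top\bar b\big(u+a(x)-a(x_1)\big)\quad\text{belongs to }\mathcal V\text{ on }B. \tag{7}
$$
The implicit function theorem shows that $a$ is $C^\infty$ on $B$.

It now suffices to find a constant-coefficient equation for $\bar b$ on $J$ that does not depend on the smoothing density. The equation passes to $b$ in the sense of distributions. Thus $b$ is analytic near every point of $\bigcup_x\mathcal U_x$, and the equation extends by analytic continuation.

*Step 3: the affine case.* Choose $x_1\in B$ with $\nabla a(x_1)\ne0$ and a direction $e$ with $\partial_ea(x_1)\ne0$. Apply Lemma 1 along the line $x_1+se$, with $q=\phi(x_1)^\top\bar b$ and $g=(0,e^\top)\bar b$. By (7), $E_2=E_3=0$.

Then (6) gives $q'''=\theta q'$, with $\theta$ determined by $a$, and (5) gives $g'''=\theta g'$. The number $\theta=q'''/q'$ does not depend on $e$, and the allowed directions span $\mathbb R^d$. Hence $\bar b'''=\theta\bar b'$.

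*Step 4: the general case.* Consider all functionals $\mathcal L$ that vanish on $\mathcal V$ and are finite combinations of partial derivatives at one point of $B$.

A smooth function $f$ annihilated by all of them belongs to $\mathcal V$ on $B$. Indeed, near any point, analyticity gives multi-indices $\iota_1,\dots,\iota_k$ for which the matrix $M(x)$ with rows $\partial^{\iota_i}\phi(x)^\top$ is invertible. Put $w_f(x)=M(x)^{-1}(\partial^{\iota_i}f(x))_i$. The coordinates of $f\mapsto\nabla w_f(x)$ and the map $f\mapsto f(x)-\phi(x)^\top w_f(x)$ are functionals of the stated kind. So $w_f$ is locally constant and $f=\phi^\top w_f$.

For $\mathcal L$ based at $x_1$, define the vector of polynomials
$$
p_{\mathcal L}(\lambda)=\mathcal L\big[\phi\, e^{\lambda(a-a(x_1))}\big].
$$
Taylor's formula and (7) give $p_{\mathcal L}(d/du)^\top\bar b=0$ on $J$. Suppose $k$ of these vectors have a determinant $\delta(\lambda)$ that is not identically zero. Multiplying by the adjugate matrix gives $\delta(d/du)\bar b=0$, as required.

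Otherwise, linear algebra over $\mathbb R(\lambda)$ gives a nonzero polynomial vector $w(\lambda)$ orthogonal to every $p_{\mathcal L}(\lambda)$. Then $e^{\lambda a}\phi^\top w(\lambda)\in\mathcal V$ for every real $\lambda$. For all but finitely many $\lambda$, the function $e^{\lambda a}$ therefore agrees on a dense open subset of $B$ with an element of the field $\mathbb R(\phi_1,\dots,\phi_k)$.

This field has transcendence degree at most $k$. Choose $k+1$ such values $\lambda_i$, linearly independent over $\mathbb Q$. The functions $e^{\lambda_ia}$ must satisfy a nontrivial polynomial relation. Since $a(B)$ contains an interval, this contradicts the linear independence of exponentials with distinct exponents. ∎

**Proof of Theorem 1.** The assumptions make $S$ and $\tilde S$ continuous in $(x,y)$. By (2),
$$
\tilde S(y|x)=e^{a(x)}S(y|x)\quad(y>a_G),\qquad a(x)=\log\frac{\tilde S(a_G|x)}{S(a_G|x)}.
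$$
Hence (4) holds for $b(u)=\beta(1-e^{-u})$ and $\gamma(u)=\tilde\beta(1-e^{-u})$ on $\mathcal U=\{(x,u):u>-\log S(a_G|x)\}$. Proposition 1 shows that $a$ is constant. The second part of (2) then gives $\tilde v=v$. ∎

From now on we assume A2, and also A1 wherever the observed law is involved. Constants $C$ depend on $L$, $\phi$, $W$, $K$, $y_0$ and on any stated degrees and derivative bounds. Where A3 is used, they may also depend on $b$.

Let $H=\mathbf EH_n$, and define $D(\gamma)$ by (3) with $H$ in place of $H_n$. Put
$$
a_u(x)=\Lambda_b\big(x,\phi(x)^\top\gamma(u)\big)-u,\qquad \nu(dx)=\alpha^{-1}G(c)(1-p_0)v(x)\,dx.
$$
For an admissible triple, $H(B,\gamma(u))=e^{-u}\int_Be^{-a_u}d\nu$. Therefore $D(b)=0$, and
$$
\Big|\int_B(e^{-a_u}-e^{-a_{u'}})\,d\nu\Big|\le CD(\gamma). \tag{8}
$$
Since $\phi^\top\gamma(u)=Q(\cdot,u+a_u)$, we also have, for bounded $u$ and any bounded function $a$,
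$$
Q(\cdot,u+a)-\phi^\top\gamma(u)=\omega\,(e^{-a_u}-e^{-a}), \tag{9}
$$
where $\omega$ is a function with $C^{-1}\le\omega\le C$.

The sets defining $H_n$ form a VC class. Thus $Z_n=\sup|H_n-H|$ satisfies $\mathbf EZ_n\le Cn^{-1/2}$, by Theorems 2.6.7 and 2.14.1 of [20]. As $|D_n-D|\le2Z_n$,
$$
\mathbf ED(b_n)\le 4\,\mathbf EZ_n+1/n\le Cn^{-1/2}. \tag{10}
$$
It remains to bound $\rho$ by a power of $D$. The next lemma turns integrals over balls into pointwise bounds with no loss of rate.

**Lemma 2.** *Let $B\subset\mathcal X$ be a ball of a fixed radius. Let $f=\pi/P^j$, where $j$ is fixed, $\pi$ is a polynomial of bounded degree in $\phi_1,\dots,\phi_k$, and $P\in\mathcal V$ satisfies $C^{-1}\le P\le C$ on $\mathcal X$. Suppose that $|f-\omega g|\le\eta$ on $B$, with $C^{-1}\le\omega\le C$, and that $|\int_{B'}g\,d\nu|\le\delta$ for all balls $B'\subset B$. Then $\|f\|_{C^3(B)}\le C(\delta+\eta)$.*

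**Proof.** The possible numerators lie in a finite-dimensional space of analytic functions. On this space, $M=\sup_B|\pi|$ is equivalent to the $C^3(\mathcal X)$ norm. By compactness, the equivalence is uniform in the position of $B$.

Hence $\pi$ has constant sign, and $|\pi|\ge M/2$, on some ball $B'\subset B$ of radius at least $1/C$. Either $M\le C\eta$, or $g$ has constant sign and $|g|\ge M/C$ on $B'$. In the second case A1 gives $M\le C\delta$. Finally, $\|f\|_{C^3(B)}\le CM$. ∎

**Lemma 3.** *For $\gamma\in\mathcal C$, $\rho(\gamma)\le C\{|\gamma(0)-b(0)|+D(\gamma)\}$.*

**Proof.** For $x\in\Omega$, let $J_x=\Lambda_\gamma(\{x\}\times[c_1,c_2])$. For a fixed small $r$, the triple $(B(x,r),u,u')$ is admissible whenever $u,u'\in J_x$. By (9),
$$
\phi^\top(b-\gamma)(u')=\omega\,(e^{-a_{u'}}-e^{-a_u})+O\big(|(b-\gamma)(u)|\big).
$$
Lemma 2 and (8) give $|(b-\gamma)(u')|\le C\{|(b-\gamma)(u)|+D(\gamma)\}$.

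The intervals $J_x$ have length at least $1/C$ and Lipschitz endpoints, and $0\in J_0$. A bounded number of overlapping intervals thus links $J_0$ to any $J_x$. This proves the required bound for $|\gamma-b|$ on $\Lambda_\gamma(K)$. It follows for $|\Lambda_\gamma-\Lambda_b|$ on $K$, and then, by the Lipschitz property, for $|\gamma-b|$ on $\Lambda_b(K)$. ∎

**Lemma 4.** *For each $\varepsilon_0>0$ there is $\delta_0>0$ such that $D(\gamma)\le\delta_0$ implies $|\gamma(0)-b(0)|\le\varepsilon_0$. This holds for each model satisfying A1–A3, and uniformly over $\mathcal P$.*

**Proof.** Otherwise there are models with curves $b_j$, and candidates $\gamma_j$, whose discrepancies tend to zero while $|\gamma_j(0)-b_j(0)|>\varepsilon_0$. Pass to locally uniform limits $b$ and $\gamma$. Under A3, $b_j=b$ is fixed. Under A4, we may also assume local $C^3$ convergence of $b_j$, so the limit $q'''/q'$ is not constant on $I$.

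Let $x$ be interior to $\mathcal X$, and let $u,u'\in\Lambda_\gamma(\{x\}\times(c,c'))$. Suppose $a_u(x)\ne a_{u'}(x)$ for the limiting pair. On a small ball about $x$, and for large $j$, the triple is admissible and the integrand in (8) has constant sign and stays away from zero. By A1, this contradicts the convergence of the discrepancies.

So $\Lambda_b-\Lambda_\gamma$ depends only on $x$ in the interior of $W$. It is constant by Proposition 1, and it vanishes at $(0,y_0)$. Hence $\phi^\top\gamma(0)=\phi^\top b(0)$ near $x=0$. This gives $\gamma(0)=b(0)$, a contradiction. ∎

Fix a ball $B_0\subset\Omega$ centred at $0$ such that $Q$ maps $B_0\times I$ into a fixed compact subinterval of $(c,c')$. This can be done uniformly in $b\in\mathcal C$. For $t\in\mathcal T=\{t:\phi(0)^\top t=0\}$, put
$$
a^t(x)=\Lambda_b\big(x,\phi(x)^\top(b(0)+t)\big).
$$
Then $a^t(0)=0$ and $\|a^t\|\asymp|t|$. If $t=\gamma(0)-b(0)$, then $t\in\mathcal T$ and $a^t=a_0$.

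**Lemma 5.** *Let $N\ge1$, and let $b$ have $N+1$ bounded derivatives on a fixed neighbourhood of $I$. Put $t=\gamma(0)-b(0)$ and $\varepsilon=|t|$. Let $\hat a$ be the Taylor polynomial of $a^t$ of degree $N$ in $t$, and set*
$$
f_u=\sum_{j=0}^N\frac{\hat a^j}{j!}\,\phi^\top b^{(j)}(u)-\phi^\top\gamma(u).
$$
*If $\varepsilon$ is small enough and $D(\gamma)\le\varepsilon$, then for all $u\in I$,*
$$
\|f_u\|_{C^3(B_0)}+\sup_{B_0}\big|Q(\cdot,u+a^t)-\phi^\top\gamma(u)\big|\le C\{D(\gamma)+\varepsilon^{N+1}\}.
$$

**Proof.** Lemma 3 gives $\rho(\gamma)\le C\varepsilon$, so $(B_0,u,0)$ is admissible for $u\in I$.

The function $a^t$ solves $Q(\cdot,a^t)-Q(\cdot,0)=\phi^\top t$. By implicit differentiation, $\hat a$ is a polynomial of bounded degree in $\phi^\top t$, in the functions $\phi^\top b^{(j)}(0)$ for $j\le N$, and in $1/P$, where $P=\phi^\top b'(0)$. Thus $f_u$ has the form required in Lemma 2. By Taylor's formula and (9),
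$$
f_u=Q(\cdot,u+a^t)-\phi^\top\gamma(u)+O(\varepsilon^{N+1})=\omega\,(e^{-a_u}-e^{-a_0})+O(\varepsilon^{N+1}).
$$
Both bounds now follow from Lemma 2 and (8). ∎

We next construct the exponent $m$. Under A3, let $U_1$ be a compact interval that contains $U$ in its interior and near which $b$ is analytic. Choose $x_1=0,x_2,\dots,x_k$ in $B_0$ with the vectors $\phi(x_i)$ linearly independent. For a function $f$, let $\Pi f\in\mathbb R^k$ be the coefficient vector of its interpolant in $\mathcal V$ at these points. For small $t\in\mathcal T$, define
$$
\gamma_t(u)=\Pi\,Q(\cdot,u+a^t(\cdot)),\qquad R(t,x,u)=Q(x,u+a^t(x))-\phi(x)^\top\gamma_t(u),
$$
and $\Psi(t)=\max_{B_0\times I}|R(t,\cdot,\cdot)|$. Note that
$$
\gamma_t(0)=b(0)+t,\qquad \phi(0)^\top\gamma_t=q. \tag{11}
$$

We use the following facts about the o-minimal structure $\mathbb R_{\rm an}$ [6,7]. A function analytic near a compact product of balls has a definable restriction to that product. Maxima and minima of definable families are definable, and minimizers can be selected definably. A bounded definable function of $\varepsilon>0$ is, near zero, a convergent power series in $\varepsilon^{1/l}$ for some integer $l\ge1$.

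**Lemma 6.** *Under A2 and A3, there is a rational $m\ge1$ such that $\Psi(t)\ge|t|^m/C$ for small $t\in\mathcal T$. Moreover, for small $\varepsilon$ there is a continuous choice of $t(\varepsilon)\in\mathcal T$ with $|t(\varepsilon)|=\varepsilon$ and*
$$
|R(t(\varepsilon),x,u)|+|\partial_uR(t(\varepsilon),x,u)|\le C\varepsilon^m\qquad(x\in\mathcal X,\ u\in U_1). \tag{12}
$$

**Proof.** By the analytic implicit function theorem, $R$ is analytic near $\{0\}\times\mathcal X\times U_1$.

For small $t\ne0$, the function $a^t$ is not constant on $B_0$. If $\Psi(t)=0$, Proposition 1 applied on the interior of $B_0$ makes $b$ an exponential polynomial on an interval. By analyticity this contradicts A3. So $\Psi(t)>0$.

Choose definably a minimizer $t(\varepsilon)$ of $\Psi$ on $\{|t|=\varepsilon\}$. It is analytic in $s=\varepsilon^{1/l}$ for some $l$. Expand
$$
R(t(\varepsilon),x,u)=\sum_js^jR_j(x,u),
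$$
and let $j_0$ be the first index for which $R_{j_0}$ is not identically zero on $\mathcal X\times U_1$. With $m=j_0/l$, Taylor's formula gives (12).

The analytic function $R_{j_0}$ cannot vanish identically on $B_0\times I$. Hence $\Psi(t(\varepsilon))\ge\varepsilon^m/C$, and minimality gives the bound for all small $t$. Finally, $m\ge1$ because $R(0,\cdot,\cdot)=0$. ∎

**Proof of Proposition 2.** The norm $\|a^{t(\varepsilon)}\|$ is continuous in $\varepsilon$ and comparable to it. So (12) gives $\Delta(\varepsilon)\le C\varepsilon^m$.

Conversely, let $a(0)=0$ and $\|a\|=\varepsilon$, and let $\delta\le C\varepsilon$ be the corresponding supremum in the definition of $\Delta$. Put $t=\Pi Q(\cdot,a(\cdot))-b(0)$. Then $t\in\mathcal T$, $|t|\le C\varepsilon$ and $\|a-a^t\|\le C\delta$. Consequently $\Psi(t)\le C\delta$. By Lemma 6, $\varepsilon\le C(|t|+\delta)\le C\delta^{1/m}$.

(a) Suppose $m>1$. There are shifts $a_\varepsilon$, of norm $\varepsilon$ and vanishing at $0$, such that $\operatorname{dist}(a_\varepsilon\phi^\top b'(u),\mathcal V)=o(\varepsilon)$ for all $u\in U$. Taking $u=0$ shows that $a_\varepsilon/\varepsilon$ approaches a finite-dimensional space. A subsequence therefore converges uniformly to a nonconstant continuous $h$ with
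$$
h\,\phi^\top b'(u)\in\mathcal V\qquad(u\in U).
$$

If the vectors $b'(u)$ span $\mathbb R^k$, then $h\mathcal V\subset\mathcal V$. This is impossible, because $\mathcal V$ contains a positive function and the powers of $h$ are linearly independent.

In the affine case, suppose that two of the functions $\phi^\top b'(u)$, say $P$ and $\tilde P$, are not proportional. Then $\ell=hP$ and $\tilde\ell=h\tilde P$ are affine, and $\ell\tilde P=\tilde\ell P$. Regard all four as linear forms in $d+1$ variables. Unique factorization shows that $P$ divides $\ell$. So $h$ is constant, a contradiction.

(b) Let $j_*$ be the integer in the statement. It is finite by the independence of powers, and it is at least two because $k\ge2$. Take a nonconstant $h$ with $\sigma h^j\in\mathcal V$ for $j<j_*$. By the binomial formula, we may assume $h(0)=0$ and $\|h\|=1$. The shift $a=\varepsilon h$ gives $\Delta(\varepsilon)=O(\varepsilon^{j_*})$, so $m\ge j_*$.

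If $m>j_*$, there are shifts $a_\varepsilon$ of norm $\varepsilon$, vanishing at $0$, with
$$
\operatorname{dist}\Big(\sum_{j=1}^{j_*}\frac{q^{(j)}(u)}{j!}\,\sigma a_\varepsilon^j,\ \mathcal V\Big)=o(\varepsilon^{j_*})\qquad(u\in U).
$$
By A3 the functions $q^{(j)}$ are linearly independent. Evaluating at $j_*$ suitable levels gives $\operatorname{dist}(\sigma a_\varepsilon^j,\mathcal V)=o(\varepsilon^{j_*})$ for each $j\le j_*$. As in (a), $a_\varepsilon/\varepsilon$ has a nonconstant limit point $h$. It satisfies $\sigma h^j\in\mathcal V$ for all $j\le j_*$, a contradiction.

In the affine case, $\sigma h=\ell$ and $\sigma h^2=\tilde\ell$ imply $\ell^2=\sigma\tilde\ell$. Factorization makes $h$ constant, so $j_*=2$. In the polynomial case, a nonconstant polynomial $h$ has $\deg h^j\ge j$, with equality when $h$ is linear. So $j_*=s+1$. ∎

**Proof of Theorem 2.** (i) By (10) and Jensen's inequality, it suffices to show
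$$
\rho(\gamma)\le CD(\gamma)^{1/m}\qquad(\gamma\in\mathcal C). \tag{13}
$$
Put $t=\gamma(0)-b(0)$ and $\varepsilon=|t|$. Both $\rho$ and $D$ are bounded, so by Lemma 4 we may assume that $\varepsilon$ is as small as we wish. If $D(\gamma)>\varepsilon$, Lemma 3 gives (13).

Otherwise, apply Lemma 5 with $N+1>m$. Interpolation reproduces $\mathcal V$ and uses only points of $B_0$. Together with Lemma 6, this gives
$$
\varepsilon^m/C\le\Psi(t)\le C\{D(\gamma)+\varepsilon^{N+1}\}.
$$
The last term is absorbed for small $\varepsilon$. Lemma 3 then gives (13).

(ii) Continue $b$ linearly outside $U_1$. This does not change the model, and it makes $b'$ Lipschitz on $\mathbb R$. Put $\tilde b=\gamma_{t(\varepsilon)}$. Then $\tilde b'-b'=O(\varepsilon)$ uniformly. By (11), for small $\varepsilon$, the curve $\tilde b$ belongs to $\mathcal C$ with constant $2L$, satisfies A3, and has $|\tilde b(0)-b(0)|=\varepsilon$.

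Let $\lambda=\partial_y\Lambda_b$ and $\tilde\lambda=\partial_y\Lambda_{\tilde b}$. For $(x,y)\in W$ and $u=\Lambda_{\tilde b}(x,y)$, the bound on $R$ in (12) gives $\Lambda_b(x,y)=u+a^{t(\varepsilon)}(x)+O(\varepsilon^m)$. The bound on $\partial_uR$ then gives
$$
\sup_W|\tilde\lambda-\lambda|\le C\varepsilon^m. \tag{14}
$$

We build the second model as follows. For $x\in\mathcal X$, let $\tilde S=(1-p_0)e^{-\Lambda_{\tilde b}}$ on $[c,c']$. Multiply the original conditional law by $\kappa(x)=\tilde S(c|x)/S(c|x)$ on $[a_G,c]$, and by $\tilde S(c'|x)/S(c'|x)$ on $(c',\infty)$. Both factors are $1+O(\varepsilon)$. By A5, positive mass remains, and we place it below $a_G$.

For $x\notin\mathcal X$, keep the conditional law and set $\kappa(x)=1$. Take $\tilde v$ proportional to $v/\kappa$, and keep $G$. Then $p_0$ is unchanged. Both $\tilde v/v$ and $\tilde\alpha/\alpha$ are $1+O(\varepsilon)$, so A1 holds with $2L$.

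Up to a normalizing constant, $d\tilde{\mathbf P}/d\mathbf P$ equals $1$ if $x\notin\mathcal X$ or $y\le c$. Otherwise it equals
$$
\Big(\frac{\tilde\lambda(x,y)}{\lambda(x,y)}\Big)^{\mathbf 1\{y\le c'\}}\exp\Big\{-\int_c^{y\wedge c'}(\tilde\lambda-\lambda)(x,z)\,dz\Big\}.
$$
By (14), the likelihood ratio is $1+O(\varepsilon^m)$ uniformly. The squared Hellinger distance is thus $O(\varepsilon^{2m})$, and the total variation distance between the $n$-samples is at most $C\sqrt n\,\varepsilon^m$. Take $\varepsilon=c_\eta n^{-1/(2m)}$ with $c_\eta$ small. ∎

**Proof of Theorem 3.** *Upper bound.* By (10), it suffices to show, uniformly over $\mathcal P$,
$$
\rho(\gamma)\le CD(\gamma)^{1/3}\qquad(\gamma\in\mathcal C). \tag{15}
$$
As in the preceding proof, Lemmas 3 and 4 reduce us to the case where $\varepsilon=|t|$ is small and positive and $D(\gamma)\le\varepsilon$. Write $t=(0,\varepsilon e)$ with $|e|=1$, and apply Lemma 5 with $N=3$.

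Let $A_j=\partial_e^j\hat a(0)$. We have $\hat a(0)=0$, $A_1=\varepsilon/q'(0)$ and $|A_2|\le C\varepsilon$. The function $f_u(se)$ differs from $Q(se,u+\hat a(se))$ by an affine function of $s$ and a term $O(s^4)$. Its second and third derivatives at zero are therefore the quantities $E_2(u)$ and $E_3(u)$ of Lemma 1, with $g=(0,e^\top)b$. Hence
$$
\sup_I(|E_2|+|E_3|)\le C\{D(\gamma)+\varepsilon^4\}.
$$

The function $q'''/q'$ is Lipschitz, with oscillation at least $1/L$ on $I$. Take the difference of two smooth probability densities supported inside $I$, near a maximum and a minimum of this function. This gives a function $\chi$ with
$$
\int\chi=0,\qquad\int\chi\,\frac{q'''}{q'}\ge\frac1{2L},\qquad\|\chi\|_{C^1}\le C.
$$
Multiply (6) by $\chi/q'$ and integrate over $I$, treating the term in $E_2'$ by parts. The term in $\theta$ disappears, and $|A_2/A_1|\le C$. We obtain
$$
\varepsilon^3\le C\{D(\gamma)+\varepsilon^4\}.
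$$
For small $\varepsilon$, this and Lemma 3 give (15).

*Lower bound.* Let $q(u)=y_0+2u+\arctan u$. It is analytic and is not an exponential polynomial, so $q'''/q'$ is constant on no interval. Let $z$ be the first coordinate of $x$, and define
$$
Q_\pm(x,u)=q(u)\pm\varepsilon z\,q'(u).
$$
Fix $u_*$ with $q(u_*)<c-1$. Let $T\equiv c$ and $Y=Q_\pm(X,u_*+E)$, where $E$ is standard exponential and independent of $X$. Give $X$ the density on $\mathcal X$ proportional to $1/S_\pm(c|x)$.

For $L$ large and all small $\varepsilon$, both models belong to $\mathcal P$ and satisfy (1) at all levels. Both have $1-p_0=e^{u_*}$, and the observed covariate is uniform in both. Their vectors $b(0)$ are at distance $2\varepsilon q'(0)=6\varepsilon$.

Put $\psi(s,u)=q(u-s)+sq'(u-s)$, so that $Q_\pm(x,u\mp\varepsilon z)=\psi(\pm\varepsilon z,u)$. Since $\partial_s\psi=-sq''(u-s)$,
$$
\psi(s,u)-\psi(-s,u)=\int_0^sr\,\{q''(u+r)-q''(u-r)\}\,dr=O(|s|^3)
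$$
uniformly in $u$. The same bound holds after differentiation in $u$.

The hazard $\lambda_\pm(x,y)$ is $1/\partial_u\psi(\pm\varepsilon z,u)$, evaluated where $\psi(\pm\varepsilon z,u)=y$. Here $\partial_u\psi$ lies between two positive constants and $\partial_u^2\psi$ is bounded. So the two hazards lie between positive constants and differ by $O(\varepsilon^3)$ on all of $y>c$.

The Kullback–Leibler divergence between the observed laws is therefore
$$
\mathbf E_+\int_c^Y\Big(\lambda_+\log\frac{\lambda_+}{\lambda_-}-\lambda_++\lambda_-\Big)(X,y)\,dy\le C\varepsilon^6\,\mathbf E_+(Y-c)\le C\varepsilon^6.
$$
Take $\varepsilon$ to be a small multiple of $n^{-1/6}$. By Pinsker's inequality, the $n$-samples are at total variation distance at most $1/2$. Le Cam's two-point argument gives the lower bound. ∎

**Proof of Corollary 1.** Coverage follows from the definition of $\tau_n(b)$.

Under the conditional law that defines $\tau_n(\gamma)$, each difference in (3) has mean zero. Thus $D_n(\gamma)$ is at most twice the supremum of a centred empirical process of independent observations over a VC class. Symmetrization and the entropy bound (Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.7 of [20]) bound its conditional mean by $Cn^{-1/2}$. Markov's inequality gives $\tau_n(\gamma)\le C/(\zeta\sqrt n)$, uniformly in $\gamma$. Hence
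$$
\sup_{\gamma\in\mathcal C_n}D(\gamma)\le 2Z_n+C/(\zeta\sqrt n),
$$
and (13) and (15) give the upper bounds.

For the converse, take $\tilde b$ from Theorem 2(ii). Under $\mathbf P^{\otimes n}$, the confidence set contains $b(0)$ with probability at least $1-\zeta$, and it contains $\tilde b(0)$ with probability at least $1-\zeta-\eta$. It therefore contains both with probability at least $1-2\zeta-\eta$. ∎
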